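# Local adaptation in L₁-penalized quantile regression: the critical margin exponent 5/2

Claude

*Autonomous unpublished manuscript*

Van de Geer showed that quantile regression with an $L_1$-penalty adapts, in a global loss, to unknown smoothness and to an unknown margin. We ask whether the same estimator, in a wavelet basis, adapts locally. For errors averaged over a window it always does: we prove a local oracle inequality with no assumption on the distributions. For the error at a point, the answer depends on the exponent $\rho$ with which the distribution functions cross the quantile level. With Haar wavelets, the estimator attains the optimal sup-norm rate when $\rho\le 5/2$. For every $\rho>5/2$ it can be inconsistent at a point, even when the quantile function is constant. With wavelets of any order, the optimal sup-norm rate holds for all $\rho$ up to a number larger than one.

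## 1. INTRODUCTION

Let $Y_1,\dots,Y_n$ be independent responses with distribution functions $F_i$, observed at $x_i=i/n$, where $n\ge2$ is a power of two. Write
$$q_t(x_i)=\inf\{y:F_i(y)\ge t\},\qquad 0<t<1. \tag{1}$$
The target is $g_0=q_\beta$. Functions are identified with their values at the design points. We put $\int v=\frac1n\sum_i v(x_i)$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the corresponding inner product and norm. The set of design points within distance $r$ of $x$ is $B(x,r)$. A *scale* is one of the numbers $1,1/2,\dots,1/n$.

Given an orthonormal basis $\psi_1,\dots,\psi_n$, let $\alpha_j(v)=\langle v,\psi_j\rangle$ and $\|v\|_\Psi=\sum_j|\alpha_j(v)|$. With $\gamma_\beta(y)=y(\beta-1\{y<0\})$, the estimator of van de Geer [16] is
$$\hat g\in\arg\min_g\Big\{\frac1n\sum_{i=1}^n\gamma_\beta(Y_i-g(x_i))+\lambda\|g\|_\Psi\Big\}, \tag{2}$$
where we minimize over all functions and, for a constant $u$,
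$$\lambda=u\sqrt{\log n/n}. \tag{3}$$

**Basis condition.** Each $\psi_j$ has a centre $y_j$ and a scale $h_j$. For some $L\ge1$:

- $\psi_j$ vanishes outside $B(y_j,Lh_j)$, and $|\psi_j|\le Lh_j^{-1/2}$;
- for each scale $h$, an interval of length $h$ contains $y_j$ for at most $L$ indices with $h_j=h$;
- $\int\psi_j=0$ whenever $h_j<1$.

Examples are the Haar basis, the piecewise polynomial bases of [1], and periodized Daubechies wavelets (with distance measured on the circle).

In [16], the estimator (2) is put forward as a globally adaptive alternative to total variation penalties, whose local behavior had been studied in [11]. Is (2) also locally adaptive? For squared error loss, the corresponding estimator is soft thresholding. Its coefficients decouple, and its local adaptivity is classical [7]. For quantile loss they do not decouple. A badly identified region might then spoil the fit elsewhere, and the global bounds of [16] and [2] leave room for tall, narrow spikes.

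We describe identifiability locally. Let $0<t_0<\min(\beta,1-\beta)$.

**Local margin conditions.** For $0<t\le t_0$, both signs, and $y$ in the region considered,
$$|q_{\beta\pm t}(y)-g_0(y)|\le A\,t^{1/\rho}, \tag{4}$$
$$|q_{\beta\pm t}(y)-g_0(y)|\ge A^{-1}t^{1/\rho}. \tag{5}$$
Condition (4) is a local form of the condition in Example 1 of [16], and (5) is its reverse.

**Example 1.** Let $Y_i=g_0(x_i)+\sigma_iV_i$, with $\sigma_i$ bounded away from zero and infinity. Suppose the $V_i$ are i.i.d., with $\beta$-quantile zero and density of order $|v|^{\rho-1}$ near zero. Then (4) and (5) hold. The regular case is $\rho=1$.

Pointwise adaptation has been obtained for other procedures. Brown, Cai and Zhou [4] threshold the wavelet coefficients of binned medians, for i.i.d. errors with a positive density at the median. Local bandwidth selection is studied in [12,14], with the rates of the regular case. In [12], the method of [16] is in fact listed among the global ones. A vanishing density is allowed in [5], using symmetry of the noise and a smooth loss. Pointwise bounds for quantile total variation denoising appear in [8]. A robust loss was combined with a wavelet $L_1$-penalty in [13]. We know of no local theory for (2), and of no earlier sup-norm result that adapts both to smoothness of arbitrary order and to the margin exponent.

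Section 2 introduces a local oracle. Section 3 shows that (2) always matches it in local mean square (Theorem 1), and does so pointwise up to a critical exponent (Theorem 2). For the Haar basis, this exponent is exactly $5/2$ (Theorem 3). Section 4 gives rates, and Section 5 contains the proofs of the theorems.

## 2. THE LOCAL ORACLE

For a design point $x$ and a scale $h<1$, put
$$\eta=M\lambda h^{-1/2},\qquad \chi_{x,h}(y)=\exp(-|y-x|/h), \tag{6}$$
where $M$ depends only on $L$ and is fixed in Section 5. Call $(h,g)$ *admissible* if $\eta<\min(\beta,1-\beta)$ and
$$q_{\beta-\eta}\le g\le q_{\beta+\eta}. \tag{7}$$
The cost of an admissible pair at $x$ is
$$\tau(x,h,g)=\max\big[\chi_{x,h}^{1/2}\,(q_{\beta+\eta}-q_{\beta-\eta})\big]+h^{-1/2}\sum_{h_j\le h}\chi_{x,h}(y_j)|\alpha_j(g)|. \tag{8}$$
The oracle at $x$ chooses a pair of least cost.

The $nh$ observations near $x$ determine a probability to within about $\eta$, so the first term in (8) is an estimation error. It measures identifiability by the local width of the band (7). The second term is an approximation error. It is small if some function in the band has little detail below scale $h$ near $x$.

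Here is an informal reason to expect a critical exponent. The optimality conditions for (2) allow the residual signs to have an imbalance of order $\lambda r^{-1/2}$ on an interval of length $r$. Under (4) and (5), this corresponds to an error of order $(\lambda r^{-1/2})^{1/\rho}$. A spike can therefore sustain itself if the error can grow like $r^{-1/(2\rho)}$ towards a point. We will find that the Haar penalty lets the error double at most once in five scales, on average. The two growth rates agree when $1/(2\rho)=1/5$.

## 3. LOCAL ADAPTATION

We may write $Y_i=q_{U_i}(x_i)$, with $U_i$ independent and uniform on $(0,1)$. Lemma 5 provides an event $\mathbf A$, depending only on the $U_i$, with $\mathbf P(\mathbf A)\ge1-n^{-3}$. Theorems 1 and 2 hold on $\mathbf A$ simultaneously for all levels $\beta$, design points $x$, admissible pairs, and minimizers in (2). In both we take $u\ge3000$. This constant has not been optimized.

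**Theorem 1.** *Let $F_1,\dots,F_n$ be arbitrary. On $\mathbf A$, every admissible pair satisfies*
$$h^{-1/2}\|\chi_{x,h}(\hat g-g_0)\|\le C\,\tau(x,h,g), \tag{9}$$
*where $C$ depends only on $L$.*

Thus roughness or poor identifiability away from $x$ has an exponentially small effect near $x$.

**Theorem 2.** *There is a number $\rho_0>1$, depending only on $L$, with the following property. For the Haar basis one may take $\rho_0=5/2$.*

*Let $(h,g)$ be admissible, let $\tau\ge\tau(x,h,g)$ be positive, and let $0<\rho\le\rho_0$. Suppose that*
$$\alpha_j(g)=0\quad\text{whenever } h_j\le h \text{ and } |y_j-x|\le h, \tag{10}$$
$$|q_{\beta\pm t}-g_0|\ge A^{-1}\tau\,(t/\eta)^{1/\rho}\quad\text{on }B(x,h),\ \text{for }\eta\le t\le t_0. \tag{11}$$
*Then on $\mathbf A$, with $C$ depending only on $L$, $A$ and $t_0$,*
$$|\hat g(x)-g_0(x)|\le C\tau. \tag{12}$$

Beyond $5/2$, consistency itself can fail.

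**Theorem 3.** *Take the Haar basis, $\beta=1/2$, any fixed $u>24$, and any $\rho>5/2$. There are $A,c>0$, depending only on $\rho$, such that the following holds. For each large $n$ and each design point $x$, there is a model*
$$Y_i=-1+\sigma_iV_i,\qquad A^{-1}\le\sigma_i\le A, \tag{13}$$
*with i.i.d. bounded symmetric $V_i$, which satisfies (4) and (5) everywhere, and in which, with probability tending to one, every minimizer in (2) has $\hat g(x)-g_0(x)\ge c$.*

In this model, $h=1/2$ and $g=g_0\equiv-1$ satisfy (10) and (11) with $\tau\asymp\lambda^{1/\rho}\to0$. So $5/2$ in Theorem 2 cannot be increased. The range $u>24$ includes all the tuning constants of [16].

The model in Theorem 3 depends on $n$, and has a discontinuous scale function and discrete errors. We make no claim of failure under additional smoothness of the noise, and we have not determined the critical exponent for other bases.

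## 4. A HÖLDER EXAMPLE

Fix $s,r_0,R>0$. Suppose that on each subinterval of $B(x,r_0)$ of length $r$, the function $g_0$ is within $Rr^s$ of a polynomial of degree less than $s$. Suppose that the $\psi_j$ with $h_j<1$ supported there are orthogonal to these polynomials. For the Haar basis, this means $s\le1$. The only global assumption is $|q_{\beta\pm t_0}|\le R$. Put
$$\Delta_n=(\log n/n)^{s/(2\rho s+1)}. \tag{14}$$

**Corollary 4.** *Fix $u\ge 3000$, and assume (4) on $B(x,r_0)$. The following hold on $\mathbf A$ for large $n$, with $C$ independent of $n$ and $x$.*

*(a) If $s>1/2$, or if (5) holds on $B(x,r_0)$, then $h^{-1}\int_{B(x,h)}(\hat g-g_0)^2\le C\Delta_n^2$ for a scale $h\asymp\Delta_n^{1/s}$. Here $\rho>0$ is arbitrary.*

*(b) If (5) holds on $B(x,r_0)$ and $\rho\le\rho_0$, then $|\hat g(x)-g_0(x)|\le C\Delta_n$.*

**Proof.** Take a scale $h\asymp\Delta_n^{1/s}$, so that $\eta^{1/\rho}\asymp h^s\asymp\Delta_n$. For $h_j\le h$ and $|y_j-x|\le r_0/2$, we have $|\alpha_j(g_0)|\le Ch_j^{s+1/2}$. Since $\|g_0\|_\Psi\le R\sqrt n$, more distant points and centres contribute exponentially little to (8) for either choice of $g$ below. By (4), the first term of (8) is $O(\Delta_n)$.

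If $s>1/2$, take $g=g_0$. The nearby centres contribute at most $Ch^{-1/2}\sum_{r\le h}(h/r)r^{s+1/2}\le Ch^s$ to the second term, where the sum is over scales.

Under (5), obtain $g$ from $g_0$ by deleting the coefficients with $h_j\le h$ and $|y_j-x|\le r_0/2$. Then $g-g_0$ is supported in $B(x,r_0)$ and bounded by $Ch^s$. This gives (7) if the constant in the choice of $h$ is small. Conditions (10) and (11) hold with $\tau\asymp\eta^{1/\rho}$ and a larger $A$. Now apply Theorems 1 and 2. □

If the assumptions hold at all points, (b) bounds the sup-norm and (a) bounds the global $L_2$-norm. For comparison, Example 1 and Section 4 of [16] lead to the global $L_2$-rate (14) with $\max(\rho,1)$ in place of $\rho$, under a two-sided margin condition.

The sup-norm rate (14) is minimax for this class, provided $A$ and $R$ are large enough and $3t_0\le\min(\beta,1-\beta)$. To see this, take a small $d\ge0$, put $\kappa=2(d/2)^\rho$, and define
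$$H_d(t)=\begin{cases}\operatorname{sign}(t)|t|^{1/\rho},&t\le\kappa/2,\\ d+\operatorname{sign}(t-\kappa)|t-\kappa|^{1/\rho},&t>\kappa/2.\end{cases}$$
Clip $U-\beta$ and $U-\beta+\kappa$ to $[-2t_0,2t_0]$, and apply $H_d$. The resulting laws $P_d^0$ and $P_d^1$ have $\beta$-quantiles $0$ and $d$. By scaling, they satisfy (4) and (5) uniformly in $d$. They differ only by a mass $\kappa$ moved between the two end atoms, so their Kullback–Leibler divergence is $O(d^{2\rho})$.

Now take of order $1/h$ disjoint smooth bumps of width $h=\Delta_n^{1/s}$ and height $ch^s$, and let $d_i$ be their sum at $x_i$. The null hypothesis uses $P^0_{d_i}$ everywhere. Each alternative uses $P^1_{d_i}$ on one bump. The divergences are $O(c^{2\rho}nh^{2\rho s+1})=O(c^{2\rho}\log n)$. For small $c$, Fano's method ([15], Theorem 2.5) gives the lower bound.

## 5. PROOFS

The probabilistic input is Lemma 5. It follows the contraction argument of [16], applied to the pivotal signs used in [2]. The localization is modelled on interior estimates for finite elements [10], and Lemma 7 uses Widman's hole-filling argument [17]. Theorem 3 is in the spirit of De Giorgi's unbounded solution of an elliptic system with discontinuous coefficients [6].

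Put $\epsilon=12/u$, and
$$\xi_t(x_i)=1\{U_i\le t\}-t,\qquad \zeta_t=\xi_t+t-\beta.$$
We write $v_+$ and $v_-$ for the positive and negative parts of $v$. Constants $C,c$ depend only on $L$ until stated otherwise.

**Lemma 5.** *The event*
$$\mathbf A=\{|\langle\xi_t,v_+\rangle|\le\epsilon\lambda\|v\|_\Psi\ \text{ for all } t\in[0,1]\text{ and all }v\} \tag{15}$$
*has probability at least $1-n^{-3}$.*

**Proof.** Let $Z_t=\sup_{\|v\|_\Psi\le1}|\langle\xi_t,v_+\rangle|$, and let $\omega$ be a vector of Rademacher signs. Symmetrization and contraction ([9], Theorem 4.12) give
$$\mathbf EZ_t\le4\,\mathbf E\max_j|\langle\omega,\psi_j\rangle|\le4\sqrt{2\log(2n)/n}\le8\sqrt{\log n/n}.$$
A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $y$ with probability at most $\exp(-y^2/2)$ ([3], Theorem 6.10). Since $\|v_+\|\le\|v\|_\Psi$, this applies to $\sqrt nZ_t$. Hence $\mathbf P(Z_t>11\sqrt{\log n/n})\le n^{-9/2}$.

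Take a union bound over $t=k/n$. Between grid points, $\xi_{k/n}-1/n\le\xi_t\le\xi_{(k+1)/n}+1/n$. This adds at most $1/n\le\sqrt{\log n/n}$ to the bound. □

From now on we work on $\mathbf A$. By convexity, $\hat g$ is a minimizer if and only if some function $z$ satisfies
$$1\{Y_i<\hat g(x_i)\}\le z(x_i)+\beta\le1\{Y_i\le\hat g(x_i)\}\quad\text{for all }i, \tag{16}$$
$$|\alpha_j(z)|\le\lambda,\qquad\alpha_j(z)\alpha_j(\hat g)=-\lambda|\alpha_j(\hat g)|\quad\text{for all }j. \tag{17}$$
By complementary slackness, the same $z$ then serves for every minimizer. From (16) we have, pointwise,
$$\hat g>q_t\ \Rightarrow\ z\ge\zeta_t,\qquad\hat g<q_t\ \Rightarrow\ z\le\zeta_t. \tag{18}$$

**Lemma 6.** *Let $h$ be a scale, and let $0\le\chi\le\tilde\chi$ satisfy*
$$|\chi(y)-\chi(y')|\le\tilde\chi(y)|y-y'|/h\quad\text{for }|y-y'|\le Lh. \tag{19}$$
*Put $a_j=\chi(y_j)1\{h_j\le h\}$. There is $M_0=M_0(L)$ such that every function $e$ satisfies*
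$$\sum_j|\alpha_j(\chi e)-a_j\alpha_j(e)|\le M_0h^{-1/2}\int\tilde\chi|e|. \tag{20}$$
*If $e=\hat g-g$ and $v=\chi e$, then*
$$\langle z,v\rangle+\lambda\|v\|_\Psi\le2\lambda\sum_ja_j|\alpha_j(g)|+2M_0\lambda h^{-1/2}\int\tilde\chi|e|. \tag{21}$$

**Proof.** The $j$th term of (20) is at most $\int_{B(y_j,Lh_j)}\tilde\chi|e|$ multiplied by $L^2h_j^{1/2}/h$ if $h_j\le h$, and by $Lh_j^{-1/2}$ otherwise. At each scale these balls have bounded overlap. Summing two geometric series gives (20).

By (17), the function $b\mapsto\alpha_j(z)b+\lambda|b|$ is $2\lambda$-Lipschitz and vanishes at $a_j\alpha_j(\hat g)$. So the left side of (21) is at most $2\lambda\sum_j|\alpha_j(v)-a_j\alpha_j(\hat g)|$. Now use (20). □

We take $M=2M_0\exp(L)$ in (6). Fix an admissible pair and write $e=\hat g-g$. By (7) and (18),
$$e>0\ \Rightarrow\ z\ge\zeta_{\beta-\eta},\qquad e<0\ \Rightarrow\ z\le\zeta_{\beta+\eta}. \tag{22}$$

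**Proof of Theorem 1.** Take $\chi=\chi_{x,h}$, $\tilde\chi=\exp(L)\chi$ and $v=\chi e$. Put
$$w=q_{\beta+\eta}-q_{\beta-\eta},\qquad W=\max\chi^{1/2}w,\qquad D=\zeta_{\beta+\eta}-\zeta_{\beta-\eta}\ge0.$$
Then
$$ze\ge\zeta_{\beta+\eta}\,e_+-\zeta_{\beta-\eta}\,e_--wD.$$
Indeed, where $|e|>w$, the estimator lies outside the band (7), and (18) applies. Where $|e|\le w$, use (22). Multiplying by $\chi$ and using (15), we get
$$\langle z,v\rangle\ge\eta\int|v|-2\epsilon\lambda\|v\|_\Psi-W\int\chi^{1/2}D.$$

We have $\int\chi^{1/2}\le Ch$. Applying (20) to the weight $\chi^{1/2}$ and the constant function gives $\|\chi^{1/2}\|_\Psi\le Ch^{1/2}$. Hence
$$\int\chi^{1/2}D\le2\eta\int\chi^{1/2}+2\epsilon\lambda\|\chi^{1/2}\|_\Psi\le C\lambda h^{1/2}.$$
Insert these bounds in (21). The terms in $\int|v|$ cancel by the choice of $M$, which leaves
$$\|\chi_{x,h}\,e\|\le\|\chi_{x,h}\,e\|_\Psi\le Ch^{1/2}\tau(x,h,g). \tag{23}$$
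Finally, $|g-g_0|\le w$ gives $\|\chi(g-g_0)\|\le CWh^{1/2}$. □

In the next three lemmas we assume (10), and $\tau\ge\tau(x,h,g)$. The aim is a growth bound
$$\frac1r\int_{B(y,r)}|e|\le C\tau\,(h/r)^a\qquad\text{for }y\in B(x,h/2),\quad 1/n\le r\le h, \tag{24}$$
with $a<1/(2\rho)$. It suffices to prove it when $r$ is a scale.

**Lemma 7.** *Inequality (24) holds for some $a\in(0,1/2)$ depending only on $L$.*

**Proof.** Fix $y$. Put $\mu(r)=r^{-1/2}\int_{B(y,r)}|e|$, and let $S(r)$ be the sum of $\mu(r')$ over the scales $r'\le r$.

For a scale $r\le h/2$, apply (21) at scale $r$, with $\chi=(1-|\cdot-y|/r)_+$ and $\tilde\chi=1_{B(y,(L+1)r)}$. The sum over the coefficients of $g$ vanishes by (10). By (22) and (15),
$$\langle z,\chi e\rangle\ge-\eta\int|\chi e|-2\epsilon\lambda\|\chi e\|_\Psi.$$
Since $\eta\le M\lambda r^{-1/2}$, it follows that $\|\chi e\|_\Psi\le C\mu((L+1)r)$.

For each $j$, summing over all scales $r'$,
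$$\sum_{r'}r'^{-1/2}\int_{B(y,r')}|\psi_j|\le C\sum_{r'}\min(r'/h_j,h_j/r')^{1/2}\le C.$$
As $\chi\ge1/2$ on $B(y,r/2)$, expanding $\chi e$ in the basis gives $S(r/2)\le C\|\chi e\|_\Psi$.

Fix a power of two $N\ge2(L+1)$. We have shown that for every scale $r\le h$,
$$S(r/N)\le C_1\mu(r)\le C_1\big(S(r)-S(r/N)\big).$$
Thus $S(r/N)\le\frac{C_1}{1+C_1}S(r)$. Moreover, $S(h)\le C\mu(h)\le C\tau h^{1/2}$ by (23). Iteration gives $\mu(r)\le C\tau h^{1/2}(r/h)^\kappa$ for some $\kappa=\kappa(L)\in(0,1/2)$. Take $a=1/2-\kappa$. □

Constants may now also depend on $A$ and $t_0$. Condition (11) becomes weaker as $\rho$ increases, so for Theorem 2 we may assume that $\rho=\rho_0$. For a general basis, we fix $\rho_0\in(1,1/(2a))$ with $a$ from Lemma 7. For the Haar basis, we take $\rho_0=5/2$.

**Lemma 8.** *Assume (11). There are $c_0,c>0$ with the following property. Let $r\le c_0h$, and let $\phi$ be supported in $B(x,h)$, with*
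$$\int|\phi|\le(3Lr)^{1/2},\qquad\|\phi\|_\Psi\le3,\qquad|\langle z,\phi\rangle|\ge\lambda.$$
*Then $|e|\ge c\tau(h/r)^{1/(2\rho)}$ somewhere on the support of $\phi$.*

**Proof.** We may assume that $\langle z,\phi\rangle\ge\lambda$. Since $|z|\le1$, the number $t=t_0\lambda/(3Lr)^{1/2}$ is at most $t_0$. If $q_{\beta-t}<\hat g<q_{\beta+t}$ throughout the support, then (18) and (15) give
$$\langle z,\phi\rangle\le\langle\zeta_{\beta+t},\phi_+\rangle-\langle\zeta_{\beta-t},\phi_-\rangle\le t\int|\phi|+6\epsilon\lambda<\lambda,$$
a contradiction. Now $t/\eta$ is a constant multiple of $(h/r)^{1/2}$. For small $c_0$, condition (11) therefore gives a point of the support where $|\hat g-g_0|\ge A^{-1}\tau(t/\eta)^{1/\rho}$. Since $|g-g_0|\le2\tau$ on $B(x,h)$, the claim follows after decreasing $c_0$. □

**Lemma 9.** *For the Haar basis, if (11) holds with $\rho=5/2$, then (24) holds for some $a<1/5$ depending only on $A$ and $t_0$.*

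**Proof.** Write $v_I$ for the average of $v$ over a dyadic interval $I$ of length $|I|\ge1/n$. Choose a dyadic constant $c_1\le\min(c_0,1/4)$ with $Mc_1^{1/2}\le\epsilon$. If $c_1h<1/n$, then (23) already gives (24). Otherwise, let $\mathcal D$ consist of the dyadic intervals of length $c_1h$ inside $B(x,h)$, together with all their dyadic subintervals. For $I\in\mathcal D$, the function $g$ is constant on $I$, and $\eta|I|^{1/2}\le\epsilon\lambda$.

Put $p_I=|I|^{1/2}z_I/\lambda$. Let $I',I''$ be the halves of $I$, in either order, and set $\psi_I=|I|^{-1/2}(1_{I'}-1_{I''})$. With $\theta=\langle z,\psi_I\rangle/\lambda\in[-1,1]$,
$$p_{I'}=\frac{p_I+\theta}{\sqrt2},\qquad p_{I''}=\frac{p_I-\theta}{\sqrt2}. \tag{25}$$
Since $|p_{(0,1]}|\le1$, we always have $|p_I|\le1+\sqrt2$. If $I\in\mathcal D$ and $e_{I'}>e_I$, then $\theta=-1$ by (17).

*Step 1: a sign constraint.* Let $\zeta$ be the pointwise median of $\zeta_{\beta-\eta}$, $z$ and $\zeta_{\beta+\eta}$, and put $f=z-\zeta$. By (22), $ef\ge0$.

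The indicator $1_I$ is $(2|I|)^{1/2}$ times the positive or negative part of the Haar function of its parent. So (15) gives, for $I\in\mathcal D$,
$$|I|^{1/2}|\zeta_I|\le(1+\sqrt2)\epsilon\lambda\le\delta\lambda,\qquad\delta=0.01.$$
In particular, $|\langle\zeta,\psi_K\rangle|\le\sqrt2\delta\lambda<\lambda$ for $K\in\mathcal D$ with $|K|\ge2/n$. By (17), $\langle e,\psi_K\rangle\langle f,\psi_K\rangle\le0$. Parseval's identity on $I$ now gives
$$0\le\int_Ief\le|I|\,e_If_I.$$
Consequently, for $I\in\mathcal D$,
$$e_I>0\ \Rightarrow\ p_I\ge-\delta,\qquad e_I<0\ \Rightarrow\ p_I\le\delta. \tag{26}$$

*Step 2: at most one doubling in five scales.* The relations above are unchanged if $e$ and $z$ both change sign. We therefore consider $I\in\mathcal D$ with $e_I\ge0$. Call the passage from $I$ to $I'$ a *rise* if $e_{I'}>e_I$. At a rise, (25) and (26) give successively
$$p_{I'}=\frac{p_I-1}{\sqrt2},\qquad p_I\ge1-\sqrt2\delta,\qquad p_{I''}>1,\qquad e_{I''}\ge0. \tag{27}$$
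Hence $e_{I'}=2e_I-e_{I''}\le2e_I$. By induction, $e\ge0$ throughout $I$.

If instead $0<e_{I'}\le e_I$, then $e_{I''}>0$, and so $p_{I''}\ge-\delta$. Thus
$$p_{I'}\le\min\big\{\sqrt2\,p_I+\delta,\ (p_I+1)/\sqrt2\big\}. \tag{28}$$
Define the *rank* of $p$ as the least $k$ with $p\le b_k$, where $b_k$ is given in the table. The last two rows are rounded upwards.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $b_k$ | 0.28 | 0.41 | 0.59 | 0.85 | 1.22 | 1.57 | 1.82 | 2.00 | 2.50 |
| bound (28) at $b_k$ | 0.41 | 0.59 | 0.85 | 1.22 | 1.57 | 1.82 | 2.00 | 2.13 | 2.48 |
| $(b_k-1)/\sqrt2$ | | | | | 0.16 | 0.41 | 0.58 | 0.71 | 1.07 |

A step obeying (28) increases the rank by at most one. A rise starts from rank at least four, and decreases the rank by at least four.

Along a chain of $k$ steps from $I$ to an interval $J$ with $e_J>0$, all the averages of $e$ are positive. If the chain has $m$ rises, then $0\le8+(k-m)-4m$, so $m\le(k+8)/5$. Therefore
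$$e_J\le4\,(|I|/|J|)^{1/5}e_I\qquad\text{for all dyadic }J\subset I. \tag{29}$$
Together with (23), this shows that $|e_I|\le C\tau(h/|I|)^{1/5}$ for all $I\in\mathcal D$.

*Step 3: a strict improvement.* Consider a rise from $I$ to $I'$. There is a dyadic $J\subset I''$ on which $e$ is constant and for which $p_J>1$. If $e$ is constant on $I''$, take $J=I''$. Otherwise take a smallest dyadic subinterval of $I''$ on which $e$ is not constant, and let $J$ be the half with the lower value. In both cases, $p_J>1$ by (27).

Apply Lemma 8 with $r=|J|$ and $\phi=|J|^{-1/2}1_J$, which has $\|\phi\|_\Psi\le1+\sqrt2$. This gives $e_J\ge c\tau(h/|J|)^{1/5}$. By (29), applied within $I''$,
$$e_{I''}\ge\tfrac c4\,\tau(h/|I''|)^{1/5}\ge c'e_I$$
for a constant $c'\in(0,1)$. So a rise multiplies the average by at most $2-c'$. Counting rises again, we get
$$|e_J|\le C\tau(h/|J|)^a\quad\text{for }J\in\mathcal D,\qquad a=\tfrac15\log_2(2-c')<\tfrac15.$$
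On each member of $\mathcal D$, the function $e$ has one sign. For a scale $r\le c_1h$, the ball in (24) is covered by three members of length $r$. For larger $r$, use (23). □

**Proof of Theorem 2.** By Lemma 7 or Lemma 9, (24) holds with $a<1/(2\rho)$.

For a scale $r$, let $\Pi_r$ be the orthogonal projection on the span of the $\psi_j$ with $h_j\ge r$. Its kernel is bounded by $C/r$. Off the diagonal, the kernel equals $-\sum_{h_j<r}\psi_j(y)\psi_j(y')$, which vanishes for $|y-y'|>Lr$. Hence
$$|\Pi_re(y)|\le\frac Cr\int_{B(y,Lr)}|e|. \tag{30}$$

Call $j$ *active* if $\alpha_j(\hat g)\ne0$. Let $c_2\le\min(c_0,1/(10L))$ be a small dyadic constant. Suppose some active $j$ has $\psi_j(x)\ne0$ and $h_j\le c_2h$. Replace $j$ by an active index of strictly smaller scale with overlapping support, and repeat for as long as this is possible. The scales decrease geometrically, so the final $\psi_j$ is supported in $B(x,4Lc_2h)$.

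By construction and by (10), $e=\Pi_{h_j}e$ on this support. There, (30) and (24) give $|e|\le C\tau(h/h_j)^a$. But $|\alpha_j(z)|=\lambda$, so Lemma 8 with $\phi=\psi_j$ gives
$$c\,(h/h_j)^{1/(2\rho)}\le C(h/h_j)^a.$$
This is impossible if $c_2$ is small enough.

Thus $e(x)=\Pi_re(x)$ with $r=\max(c_2h,1/n)$. By (30) and (23), $|e(x)|\le C\tau$. Also $|g(x)-g_0(x)|\le\tau$. □

**Proof of Theorem 3.** We construct a model, together with functions $\hat g$ and $z$ satisfying (16) and (17). Constants in this proof depend only on $\rho$.

*Step 1: a periodic sequence.* Put $T(p)=\min\{\sqrt2p,(p+1)/\sqrt2\}$. A *free step* takes $p>0$ to any number in $[p/\sqrt2,T(p))$. A *rise* takes $p>1$ to $(p-1)/\sqrt2$. Applying $T$ twice, then a rise, then $T$ twice, gives the cycle
$$1\ \to\ \sqrt2\ \to\ 1+\tfrac1{\sqrt2}\ \to\ \tfrac12\ \to\ \tfrac1{\sqrt2}\ \to\ 1.$$

Choose $m$ with $5+1/m<2\rho$. Run through the cycle $m$ times, with $T$ replaced by $(1-\kappa)T$ for a small $\kappa>0$. By continuity, all steps are allowed and the final value lies in $(1/\sqrt2,\sqrt2)$. One more free step returns it to $1$. Repetition gives a positive sequence $(p_k)$ with $p_0=1$, period $5m+1$, and $m$ rises per period.

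The numbers $p_k'=\sqrt2p_k-p_{k+1}$ are positive, and $p_k,p_k'\le1+\sqrt2$. The number $\sqrt2p_{k+1}-p_k$ equals $-1$ at a rise, and lies in $[0,1)$ at a free step.

*Step 2: the spike.* Define $G\in(1,2)$ by $G^m=2^{(5m+1)/(2\rho)}$. Put $E_0=\lambda^{1/\rho}$, with $E_{k+1}=GE_k$ at a rise and $E_{k+1}=E_k$ otherwise. Then $E_k\asymp(\lambda2^{k/2})^{1/\rho}$.

Let $\ell$ be the largest integer with $\lambda2^{\ell/2}\le1/10$. For large $n$ we have $1\le2^\ell\le n$ and $E_\ell\ge c$. Let $I_k$ be the dyadic interval of length $2^{-k}$ containing $x$. Partition the design into $R_k=I_k\setminus I_{k+1}$, for $0\le k<\ell$, and $R_\ell=I_\ell$. Put
$$d_k=2E_k-E_{k+1},\quad\pi_k=\lambda p_k'|R_k|^{-1/2}\quad(k<\ell),\qquad d_\ell=E_\ell,\quad\pi_\ell=\lambda p_\ell|R_\ell|^{-1/2}.$$
Then $0<\pi_k<1/4$, and $d_k\asymp\pi_k^{1/\rho}$ because $G<2$. Define $\hat g=-1+d_k$ on $R_k$. By backward induction, its average over $I_k$ is $-1+E_k$.

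*Step 3: the model.* Modulo one, the numbers $\log_2\pi_k$ take at most $10m+3$ values. Choose $\varphi\in[0,1)$ at distance at least $1/(20m+6)$ from all of them, modulo one. Let $H$ be the odd function with
$$H(t)=2^{\lfloor\log_2t-\varphi\rfloor/\rho},\qquad t>0.$$
It is nondecreasing, and $(t/4)^{1/\rho}\le H(t)\le t^{1/\rho}$ for $t>0$. For a constant $\delta\in(0,1)$, it is constant on each interval $[(1-\delta)\pi_k,(1+\delta)\pi_k]$.

Set $V_i=H(U_i-1/2)$, and $\sigma_i=d_k/H(\pi_k)$ for $x_i\in R_k$. This model has the form (13) and satisfies (4) and (5). Also, $Y_i=\hat g(x_i)$ whenever $x_i\in R_k$ and $U_i\in[t_k^-,t_k^+]$, where $t_k^\pm=1/2+(1\pm\delta)\pi_k$.

*Step 4: optimality.* We have $n|R_k|\pi_k^2\ge c\log n$ and $\ell=O(\log n)$. By Hoeffding's inequality, with probability tending to one,
$$(\zeta_{t_k^-})_{R_k}<\pi_k<(\zeta_{t_k^+})_{R_k}\qquad\text{for all }k\le\ell. \tag{31}$$
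Assume (31) and $\mathbf A$. On $R_k$ put
$$z=(1-\theta_k)\zeta_{t_k^-}+\theta_k\zeta_{t_k^+},$$
with $\theta_k\in(0,1)$ chosen so that $z_{R_k}=\pi_k$. By Step 3 and the monotonicity of $H$, condition (16) holds. Backward induction gives $|I_k|^{1/2}z_{I_k}=\lambda p_k$. We check (17) for the three kinds of basis function.

- For the constant function, $\int z=\lambda$ and $\int\hat g=-1+E_0<0$.
- For $\psi_{I_k}$ with $k<\ell$, taken positive on $I_{k+1}$, the coefficient of $z$ is $\lambda(\sqrt2p_{k+1}-p_k)$. At a rise it is $-\lambda$, and the coefficient of $\hat g$ is positive. At a free step it lies in $[0,\lambda)$, and the coefficient of $\hat g$ is zero.
- For a Haar wavelet supported within some $R_k$, the coefficient of $\hat g$ is zero. By (15), that of $z$ is at most $2\epsilon\lambda<\lambda$ in absolute value.

So $\hat g$ is a minimizer.

Any other minimizer satisfies (16) and (17) with the same $z$. By the strict inequality in the last case, it is constant on $I_\ell$. By (31), some $x_i\in I_\ell$ has $t_\ell^-<U_i\le t_\ell^+$. At that point $z(x_i)+1/2=\theta_\ell\in(0,1)$, so (16) forces the constant to be $Y_i=-1+E_\ell$. Every minimizer therefore has error $E_\ell\ge c$ at $x$. □
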